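# On Optimizing the Expected Information Gain with Markov Chains That Do Not Mix

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian experimental design (BED) seeks the experiment with the largest expected information gain (EIG). The EIG gradient is a posterior expectation, so it can be estimated by Markov chain Monte Carlo (MCMC), but the estimate is biased when the chain does not mix. We show that mixing is not needed for design. We define the *memory* of a chain, which is the information it retains about its starting point, and bound the loss in EIG by this quantity.

For allocating a measurement budget under Gaussian noise, with an arbitrary prior and a nonlinear forward model, a stochastic gradient method attains a $1-o(1)$ fraction of the globally optimal EIG whenever the memory is $o(\mathrm{EIG})$. A posterior with $k$ isolated modes contributes about $\log k$ to the memory, and the cost does not depend on $k$. For general likelihoods and exact designs we obtain a $1-1/e$ guarantee. Lower bounds show that the condition on the memory cannot be relaxed. They also show that, on the same class of problems, evaluating the EIG and sampling the posterior both have exponential cost.

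## 1 Introduction

Experiments are expensive, and BED decides which ones to run by maximizing the EIG, the mutual information between parameters and data. The objective is hard to compute. Contrastive estimators built from $M$ prior samples cannot report more than about $\log M$, so their cost grows exponentially with the EIG.

Ao and Li (2024) observed that a designer needs only the maximizer. They wrote the EIG gradient as a posterior expectation and estimated it by MCMC. Their estimator, UEEG-MCMC, is unbiased when the posterior draws are exact. With short chains it is biased, yet it produced good designs in their experiments, particularly when the EIG was large. This leaves two questions. Does a chain that has not mixed lead to a good design? Is finding a good design really easier than evaluating one?

We answer both. The chain is started at the parameter that generated the simulated data. The biased gradient is then exactly the marginal value of a measurement to an observer who has also seen the midpoint of the chain. The information in that midpoint is the memory $m$, and it controls the quality of the final design even when the bias is large. With $U^*$ denoting the optimal EIG, the results are as follows.

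1. For budget allocation under Gaussian noise, a multiplicative update driven by the UEEG-MCMC gradient attains $\big(1-O((m/U^*)^{1/3})\big)U^*$, up to an additive tolerance (Theorem 2).
2. If the chain has $k$ slow modes, then $m$ is about $\log k$ at most, after a number of steps that does not depend on $k$ (Theorem 3). As many as $e^{o(U^*)}$ modes are therefore harmless.
3. For general conditionally independent measurements, a greedy method attains $(1-1/e)(U^*-m)$, up to an additive tolerance (Theorem 4).
4. In the worst case, an algorithm of subexponential cost must lose nearly $m$ nats. Even when $m$ is almost zero, it can neither estimate the EIG nor sample the posterior (Theorem 5).

### 1.1 Related Work

Foster et al. (2020) optimize variational and contrastive bounds on the EIG. Goda et al. (2022) construct unbiased gradients under moment conditions on importance weights. More recent methods use score matching (Phillips, Kerrigan and Rainforth 2026), Wasserstein gradient flows that require control of the inner estimator's bias (Sharrock 2026), or certified EIG bounds (Doumbouya, Vidard and Zahm 2026). We know of no earlier global guarantee for a design computed with a chain that does not mix. McAllester and Stratos (2020) use a birthday argument to limit the estimation of mutual information from samples, and our lower bounds use the same device.

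Concavity of mutual information in the signal-to-noise ratios of a Gaussian channel is known (Payaró and Palomar 2009; Reeves, Pfister and Dytso 2018). With exact posterior draws it yields global optimization by standard methods. Likewise, the greedy guarantee with exact gains is due to Nemhauser, Wolsey and Fisher (1978) and Krause and Guestrin (2005). Our contribution is to remove the need for inference from both.

Several ingredients are borrowed. Using the generating parameter as an exact posterior draw is the basis of bidirectional Monte Carlo (Grosse, Ghahramani and Adams 2015; Brekelmans et al. 2022). Our update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007), a relative of the multiplicative algorithm of Silvey, Titterington and Torsney (1978). Our random rescaling of the design resembles non-oblivious local search (Filmus and Ward 2014).

Guarantees for multimodal sampling grow polynomially with the number of modes. Koehler, Lee and Vuong (2024) initialize a chain from roughly $k$ exact samples. Lee and Santana-Gijzen (2024) require control of the modes and their weights along a whole annealing path. We use one exact sample per data set and never look for the other modes.

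## 2 Preliminary Knowledge

### 2.1 Problem Formulation

Let $\theta\sim\pi$ take values in a standard Borel space. There are $N\ge2$ candidate measurements, such as sampling times or sensor positions. Their noiseless outputs are $f(\theta)=(f_1(\theta),\dots,f_N(\theta))$. We assume only that $f(\theta)$ has finite fourth moments, and no bound below depends on these moments.

A design $\lambda\in[0,\infty)^N$ assigns a precision to each candidate:
$$y_i=\sqrt{\lambda_i}\,f_i(\theta)+\epsilon_i,\qquad \epsilon\sim\mathcal N(0,I_N).$$
Taking $n_i$ replicates with noise variance $\sigma^2$ corresponds to $\lambda_i=n_i/\sigma^2$. Rounding the replicate numbers up costs at most $N$ further measurements. For a budget $B$, the EIG and its optimum are
$$U(\lambda)=I(\theta;y),\qquad U^*=\max\Big\{U(\lambda):\sum_i\lambda_i\le B\Big\}.$$
Logarithms are natural, and inequalities between vectors are coordinatewise.

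We use the following published facts (Palomar and Verdú 2006; Payaró and Palomar 2009; Reeves, Pfister and Dytso 2018). The function $U$ is continuous, nondecreasing and concave on $[0,\infty)^N$. In the interior it is continuously differentiable, with
$$\partial_iU(\lambda)=\tfrac12\,\mathbb E\operatorname{Var}(f_i(\theta)\mid y).\tag{1}$$

### 2.2 Simulation Cost

As in Ao and Li (2024), cost is counted in evaluations of the forward model $f$, and the prior can be sampled. For each $(\lambda,y)$ we are given a Markov kernel $Q=Q_{\lambda,y}$ that is reversible with respect to the posterior. A typical choice is $\tau$ Metropolis steps, which cost $\tau$ simulations. The kernel need not be irreducible.

## 3 A Conditional Representation of the MCMC Gradient

Draw $(\theta,y)$ from the model at a design $\lambda$ with positive entries, and apply the kernel twice:
$$\theta^\circ\sim Q(\theta,\cdot),\qquad \theta'\sim Q(\theta^\circ,\cdot).$$
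We call $\theta^\circ$ the midpoint. Define
$$\hat g_i(\lambda)=\tfrac14\,\mathbb E\big(f_i(\theta)-f_i(\theta')\big)^2 .$$

**Lemma 1.** *The vector $\hat g(\lambda)$ is the mean of the UEEG-MCMC estimator that uses $\theta'$ as its posterior draw. Moreover,*
$$\hat g_i(\lambda)=\tfrac12\,\mathbb E\operatorname{Var}(f_i(\theta)\mid y,\theta^\circ)\le\partial_iU(\lambda).$$

To measure what the midpoint gives away, let $\tilde y=\sqrt B f(\theta)+\tilde\epsilon$ be a fresh measurement of every candidate at precision $B$. The **memory** of the chain is
$$m(\lambda)=I(\theta^\circ;\tilde y\mid y).$$
It is finite and at most $I(\theta^\circ;\theta\mid y)$, and it vanishes for an exact sampler. Consider a kernel that resamples exactly within one of $k$ equally weighted modes and never leaves it. Its output stays at total variation distance $1-1/k$ from the posterior, but its memory is at most $\log k$.

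**Lemma 2.** *For every $v\in[0,B]^N$,*
$$U(\lambda+v)\le U(\lambda)+\langle\hat g(\lambda),v\rangle+m(\lambda).$$

Lemma 2 concerns added measurements. Reallocating a budget also removes measurements, and the midpoint depends on the data being removed. We therefore cannot condition on $\theta^\circ$ and invoke concavity. The next theorem overcomes this by evaluating the gradient at a slightly and randomly reduced budget.

**Theorem 1.** *Let $\alpha\in(0,1)$ and $s=u^\alpha$, where $u$ is uniform on $(0,1)$. Let $\lambda^0$ have positive entries, let $x\ge0$, and let $z\in[0,B]^N$. Then*
$$\mathbb E\,U(\lambda^0+sz)\le U(\lambda^0+x)+\mathbb E\big[s\langle\hat g(\lambda^0+sx),z-x\rangle\big]+\alpha^{-2}\,\mathbb E\,m(\lambda^0+sx).$$

This is a sufficient condition for optimality in the spirit of Kiefer and Wolfowitz (1960). If the averaged MCMC gradient shows no direction of ascent and the memory is small, the design is close to globally optimal.

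## 4 Optimizing the EIG

### 4.1 Global Optimization with Markov Chain Monte Carlo

Fix $\alpha\in(0,\tfrac12]$ and $\delta\in(0,1]$. Reserve a fraction $\alpha$ of the budget for the uniform design $\lambda^0=(\alpha B/N)(1,\dots,1)$. Set
$$\Lambda=\frac{2N}{\alpha}\log\frac{2N}{\alpha\delta},\qquad h=\frac\alpha\Lambda,\qquad T=\Big\lceil\frac{\Lambda\log N}{\alpha\delta}\Big\rceil .$$

**Algorithm 1.** Start from the uniform probability vector $\xi^1$. For $j=1,\dots,T$:

1. Draw $s=u^\alpha$ and set $\lambda=\lambda^0+s(1-\alpha)B\,\xi^j$.
2. Simulate $(\theta,y)$ at $\lambda$, and apply $Q$ twice from $\theta$ to obtain $\theta'$.
3. Set $G^j_i=\tfrac14s(1-\alpha)B\,(f_i(\theta)-f_i(\theta'))^2$ for each $i$.
4. Update $\xi^{j+1}_i=\xi^j_i(1+hG^j_i)/(1+h\langle\xi^j,G^j\rangle)$.

Return $\hat\lambda=\lambda^0+(1-\alpha)B\,T^{-1}\sum_{j=1}^T\xi^j$.

Let $\bar m$ be the expected memory at the design in step 1, averaged over the iterations. It is at most the supremum of $m(\lambda)$ over
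$$\mathcal D_\alpha=\Big\{\lambda\ge\lambda^0:\sum_i\lambda_i\le B\Big\}.$$

**Theorem 2.** *For every prior, forward model and reversible kernel, the design $\hat\lambda$ has budget $B$ and satisfies*
$$\mathbb E\,U(\hat\lambda)\ge U^*-4\alpha\min\{U^*,N/2\}-2\delta-\frac{\bar m}{\alpha^2}.$$

The number of iterations is $\tilde O(N/(\alpha^2\delta))$. It does not involve the EIG, the budget, the dimension of $\theta$, or any regularity of $f$. If $\bar m\le\alpha^3U^*$, the bound is at least $(1-5\alpha)U^*-2\delta$. A given amount of memory thus matters less as the EIG grows, which is consistent with the experiments of Ao and Li.

### 4.2 Bounding the Memory

Let $M=M_{\lambda,y}$ be a one-step reversible kernel with nonnegative spectrum, such as a lazy Metropolis kernel. We say that $M$ has **at most $k$ slow modes, with parameters $(\gamma,\zeta)$**, if there are jointly measurable sets $A_y$ such that:

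- $\mathbb P(\theta\notin A_y)\le\zeta$;
- on $L^2$ of the posterior, the spectral subspace of $\mathbf 1_{A_y}M\mathbf 1_{A_y}$ for $(1-\gamma,1]$ has dimension at most $k$.

Here $k\ge1$. The sets $A_y$ allow modes of negligible total mass to be ignored. The algorithm does not need to know them.

**Theorem 3.** *Let $\lambda\ge\lambda^0$ and $Q=M^\tau$ with $\tau\ge1$. If $M$ has at most $k$ slow modes with parameters $(\gamma,\zeta)$, where $0<\zeta<1$, then*
$$m(\lambda)\le\log\big(k+e^{-2\gamma\tau}X\big)+\frac{3N^2}{\alpha}\sqrt{\tau\zeta},\qquad X=\Big[e\Big(1+\frac{2N+4\log(1/\zeta)}{\alpha}\Big)\Big]^{N/2}.$$

**Corollary 1.** *There is an absolute constant $C$ with the following property. Suppose that a step of $M$ costs one simulation, and that throughout $\mathcal D_\alpha$ it has at most $k$ slow modes with parameters $(\gamma,(\alpha\delta\gamma/N)^C)$. Then Algorithm 1 attains*
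$$\mathbb E\,U(\hat\lambda)\ge(1-4\alpha)U^*-3\delta-\alpha^{-2}\log k$$
*with $\tilde O(N^2/(\gamma\alpha^2\delta))$ simulations. The hidden factors are logarithmic in $N/(\alpha\delta\gamma)$.*

Nothing is assumed about the weights of the modes, the barriers between them, or the posteriors of designs outside $\mathcal D_\alpha$.

A standard sufficient condition is that the posterior be a mixture of $k$ laws, for each of which the Metropolis kernel with the same proposal has spectral gap $\gamma$. The Dirichlet form of the mixture dominates the mixture of the Dirichlet forms (Lee and Santana-Gijzen 2024, Proposition 8). It is therefore at least $\gamma\|\varphi\|^2$ on functions $\varphi$ with mean zero under every component, and these have codimension at most $k$. The components may overlap and may depend arbitrarily on $\lambda$ and $y$.

### 4.3 Exact Designs with Atomic Priors

We now drop the Gaussian noise model. Candidate $i$ has likelihood $l_i(\cdot\mid\theta)$, and outcomes are independent given $\theta$. A design is a multiset $S$ of candidates, with data $y_S$ and EIG $U(S)$. Let $U_n^*=\max_{|S|=n}U(S)$.

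We assume that $\int\sup_\theta l_i(y\mid\theta)\,dy\le\kappa$ for all $i$, where $\kappa\ge2$. This holds for measurements with at most $\kappa$ outcomes. For a scalar Gaussian measurement, $\kappa$ is of the order of the range of $f_i$ divided by the noise level. The assumption concerns one measurement, and the total EIG can be as large as $n\log\kappa$.

The memory is now $m(S)=\max_{|S'|=n}I(\theta^\circ;y_{S'}\mid y_S)$, where $y_{S'}$ consists of fresh outcomes. For $Q=M^\tau$ with at most $k$ slow modes, and with $\zeta_\tau=(\tau+1)\zeta$,
$$m(S)\le\log(k+e^{-2\gamma\tau}\kappa^n)+4\sqrt{\zeta_\tau}+\zeta_\tau\,n\log\kappa.\tag{2}$$

**Algorithm 2.** Start from any design $S_0$, possibly empty, and add $n$ measurements one at a time. At the current design $S$:

1. Simulate $(\theta,y_S)$ and draw $\theta^\circ\sim Q(\theta,\cdot)$.
2. Draw $L=\lceil2n\kappa/\delta\rceil$ independent atoms from $Q(\theta^\circ,\cdot)$.
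3. For each $i$, compute the EIG of measurement $i$ under the uniform prior on these atoms. This integral over one outcome needs no further simulation.
4. Average over $R=\lceil8n^2\delta^{-2}\log^2\!\kappa\,\log(2N)\rceil$ independent repetitions of steps 1–3, and add the candidate with the largest average.

Step 3 uses the atomic priors of Ao and Li, with atoms supplied by the chain.

**Theorem 4.** *If $m(S)\le\bar m$ at every design that can be visited, the output $\hat S$ satisfies*
$$\mathbb E\,U(\hat S)\ge(1-1/e)\,(U_n^*-\bar m-\delta).$$

## 5 Lower Bounds

We return to the Gaussian setting and consider arbitrary randomized, adaptive algorithms. The prior is known. A query either evaluates $f$ at a chosen point or applies $Q$ once from a chosen point.

**Theorem 5.** *Fix $\alpha\in(0,\frac12]$, $\delta\in(0,0.1]$ and an integer $a\ge100$. Consider algorithms that make at most $\sqrt a/10$ queries.*

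1. *For every integer $k\ge2$ there is a family of problems with $N=O(\log^2k)$, $U^*\le\log(ak)$, and memory at most $\log k+\delta$ on $\mathcal D_\alpha$, such that every algorithm has, on some member,*
$$U^*-\mathbb E\,U(\hat\lambda)\ge0.99\log k-2.$$
2. *There is a family with $N=2$, $U^*\le2\log a$, and memory at most $\delta$ on $\mathcal D_\alpha$, such that the following holds at every $\lambda\in\mathcal D_\alpha$. No algorithm estimates $U(\lambda)$ within $\frac13\log a$ with probability $\frac23$ on all members. No algorithm that is given $y$ samples within expected total variation distance $\frac12$ of the posterior on all members.*

In part 1, let $\log k$ be a fixed fraction $c\in(0,1)$ of $\log(ak)$. Avoiding a constant relative loss then takes $\Omega(e^{(1-c)U^*/2})$ queries. Together with Theorem 2, this shows that $m=o(U^*)$ is the threshold for guaranteeing asymptotically optimal designs at polynomial cost.

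For part 2, consider all problems with memory at most $\alpha^2\delta$ on $\mathcal D_\alpha$. Algorithm 1 optimizes each of them within $2\alpha N+3\delta$ nats, at a cost independent of the EIG. On the same class, evaluation and inference both need $e^{\Omega(U^*)}$ queries.

## 6 Conclusion

A chain used for design may miss almost all of the posterior, provided that the information it retains is small compared with the information to be gained. Under this condition MCMC gradients find nearly optimal designs, on a class where EIG evaluation and posterior sampling are exponentially hard.

Three limitations remain. The lower bound on the loss is of order $m$ and the upper bound is of order $m^{1/3}(U^*)^{2/3}$, so the threshold is determined but the rate is not. The memory is a hypothesis about the chain, which the algorithms do not estimate. Finally, the guarantees concern weights and selections over a candidate set, and do not cover gradient ascent on the measurement locations themselves.

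## Appendix: Proofs of Results

We repeatedly use two standard facts. First, mutual information is at most the relative entropy of the joint law with respect to any product of probability measures. In particular, let $y_v$ be data at design $v$, independent of a variable $Z$ given $\theta$. Comparison with a Gaussian gives, for every function $c$ of $Z$,
$$I(\theta;y_v\mid Z)\le\tfrac12\sum_iv_i\,\mathbb E\big(f_i(\theta)-c_i(Z)\big)^2.\tag{3}$$
Second, conditionally independent data at designs $\lambda$ and $v$ are equivalent, by sufficiency, to data at $\lambda+v$.

### Proof of Lemma 1

Given $y$, the parameter $\theta$ has the posterior law. By reversibility, $\theta$ and $\theta'$ are independent given $(y,\theta^\circ)$, each with law $Q(\theta^\circ,\cdot)$. This gives the variance formula. The inequality follows from (1) and the law of total variance.

Put $d_i=f_i(\theta)-f_i(\theta')$ and
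$$\epsilon_i'=y_i-\sqrt{\lambda_i}f_i(\theta')=\epsilon_i+\sqrt{\lambda_i}\,d_i.$$
The UEEG summand (Ao and Li 2024, Corollary 1) is the $\lambda$-gradient of $\frac12|\epsilon'|^2-\frac12|\epsilon|^2$ with $(\theta,\theta',\epsilon)$ held fixed. Its $i$th coordinate is $\epsilon_i'd_i/(2\sqrt{\lambda_i})$. Exchanging $\theta$ and $\theta'$ preserves the joint law with $y$ and turns this into $-\epsilon_id_i/(2\sqrt{\lambda_i})$. The average of the two expressions is $d_i^2/4$. ∎

### Proof of Lemma 2

Let $y_v$ be fresh data at design $v$. It is independent of $(y,\theta^\circ)$ given $\theta$, so
$$U(\lambda+v)-U(\lambda)=I(\theta,\theta^\circ;y_v\mid y)=I(\theta^\circ;y_v\mid y)+I(\theta;y_v\mid y,\theta^\circ).\tag{4}$$
Since $v_i\le B$, we can generate $y_v$ from $\tilde y$ by scaling and adding noise. The first term is therefore at most $m(\lambda)$. For the second, apply (3) with $Z=(y,\theta^\circ)$ and $c=\mathbb E[f(\theta)\mid Z]$. By Lemma 1, the resulting bound is $\langle\hat g(\lambda),v\rangle$. ∎

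### Proof of Theorem 1

Let $\eta=\alpha^2$ and $\phi(t)=U(\lambda^0+tx)$. Fix $s$, and evaluate $\hat g$ and $m$ at $\lambda^0+sx$. Concavity, followed by Lemma 2, gives
$$(1-\eta)\,\phi\Big(\frac{s}{1-\eta}\Big)+\eta\,U(\lambda^0+sz)\le U(\lambda^0+sx+\eta sz)\le\phi(s)+\eta s\langle\hat g,z\rangle+m.$$
By Lemma 1, $\langle\hat g,x\rangle\le\phi'(s)$. Hence
$$U(\lambda^0+sz)\le b_\phi(s)+s\langle\hat g,z-x\rangle+\frac m\eta,$$
where
$$b_\phi(s)=\frac1\eta\Big[\phi(s)+\eta s\phi'(s)-(1-\eta)\phi\Big(\frac s{1-\eta}\Big)\Big].$$
It remains to prove that $\mathbb E\,b_\phi(s)\le\phi(1)$.

Both sides are linear in $\phi$, and they agree for constants. On $[0,1/(1-\eta)]$, the concave nondecreasing function $\phi$ has the form
$$\phi(t)=\phi(0)+\int\min(t,a)\,\nu(da)$$
for a finite nonnegative measure $\nu$. It therefore suffices to treat $\phi(t)=\min(t,a)$. For this function, checking the ranges $s\le(1-\eta)a$, $(1-\eta)a<s<a$ and $s>a$ gives
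$$b_\phi(s)=\min(s,a)+\eta^{-1}\big(s-(1-\eta)a\big)_+\mathbf 1\{s<a\}.$$

Put $r=1/\alpha$ and $c=\min(a,1)$. The density of $s$ is $rt^{r-1}$ on $(0,1)$, so
$$\phi(1)-\mathbb E\min(s,a)=\mathbb E(c-s)_+=\frac{c^{r+1}}{r+1}=\frac{\alpha}{1+\alpha}\,c^{r+1}.$$
The second term of $b_\phi(s)$ has expectation at most
$$\frac{rc^{r-1}}{\eta}\int_{(1-\eta)c}^{c}\big(t-(1-\eta)c\big)\,dt=\frac{r\eta}{2}\,c^{r+1}=\frac\alpha2\,c^{r+1}.$$
Since $\alpha/2\le\alpha/(1+\alpha)$, the claim follows. ∎

### Proof of Theorem 2

*Size of the gradients.* Condition on the past and on $s$. The pair $(\theta',y)$ has the same law as $(\theta,y)$, so $\epsilon'_i$ and $\epsilon_i$ are both standard normal. Since $\sqrt{\lambda_i}\,d_i=\epsilon_i'-\epsilon_i$ and $\lambda_i\ge\alpha B/N$,
$$0\le G_i^j\le\frac N\alpha\cdot\frac{\epsilon_i^2+\epsilon_i'^2}{2}.$$
The bound $\mathbb P(\epsilon_i^2>t)\le e^{-t/2}$ gives $\mathbb E(\epsilon_i^2-t)_+\le2e^{-t/2}$. By convexity of the positive part and the choice of $\Lambda$,
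$$\mathbb E(G_i^j-\Lambda)_+\le\delta.\tag{5}$$

*Regret.* Since $\xi_i^{T+1}\le1$, the update rule implies
$$\sum_j\log(1+hG_i^j)\le\log N+h\sum_j\langle\xi^j,G^j\rangle.$$
Because $h\Lambda=\alpha$, we have $\log(1+hG)\ge h\min(G,\Lambda)/(1+\alpha)$ for all $G\ge0$. Let $\lambda^*=B\xi^*$ be an optimal design, where $\xi^*$ is a probability vector. Take expectations, use (5), and average over $i$ with weights $\xi^*$. This gives
$$\frac1T\sum_j\mathbb E\Big\langle G^j,\frac{\xi^*}{1+\alpha}-\xi^j\Big\rangle\le\frac{\log N}{hT}+\delta\le2\delta.\tag{6}$$

*From regret to EIG.* Set $x^j=(1-\alpha)B\xi^j$ and $z=\frac{1-\alpha}{1+\alpha}\lambda^*$. Given the past, the $j$th inner product in (6) has expectation
$$\mathbb E_s\big[s\langle\hat g(\lambda^0+sx^j),z-x^j\rangle\big].$$
Apply Theorem 1 to each $x^j$ and average. By concavity and monotonicity of $U$,
$$\mathbb E\,U(\hat\lambda)\ge\frac1T\sum_j\mathbb E\,U(\lambda^0+x^j)\ge\mathbb E\,U(sz)-2\delta-\bar m/\alpha^2.$$

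*Cost of the reduced budget.* Concavity and $U(0)=0$ give $\langle\nabla U(\lambda),\lambda\rangle\le U(\lambda)$. By (1), $\lambda_i\partial_iU=\frac12\mathbb E\operatorname{Var}(\epsilon_i\mid y)\le\frac12$. Integrating along a ray, and using continuity on the boundary, we obtain for $0<c\le1$
$$U(c\lambda^*)\ge U^*-\min\{U^*,N/2\}\log(1/c).$$
Take $c=s(1-\alpha)/(1+\alpha)$. Then $\mathbb E\log(1/c)\le\alpha+2\alpha+\alpha=4\alpha$, which completes the proof. ∎

### Proof of Theorem 3, Corollary 1 and (2)

**Lemma 3.** *Let $Q=M^\tau$, and let the sets $A_y$ satisfy the spectral condition of Section 4.2. Let $\tilde y$ be any fresh observation whose likelihood satisfies $\int\sup_{x\in A_y}\tilde l(\tilde y\mid x)\,d\tilde y\le X$ for all $y$. Let $E$ be the event that all $\tau+1$ states of the chain from $\theta$ to $\theta^\circ$ lie in $A_y$, and let $\zeta'=\mathbb P(E^c)$. Then*
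$$I(\theta^\circ;\tilde y\mid y)\le\log(k+e^{-2\gamma\tau}X)+4\sqrt{\zeta'}+\zeta'\,I(\theta;\tilde y\mid y,E^c).$$

*Proof.* We have
$$I(\theta^\circ;\tilde y\mid y)\le H(\mathbf 1_E)+I(\theta^\circ;\tilde y\mid y,\mathbf 1_E),\qquad H(\mathbf 1_E)\le2\sqrt{\zeta'}.$$
The observation $\tilde y$ is independent of $y$ and of the whole chain given $\theta$. By data processing, the contribution of $E^c$ is at most the last term in the statement.

For the contribution of $E$, fix $y$ with $p=\mathbb P(E\mid y)>0$. Write $\mu$ for the posterior and $A=A_y$, and define
$$Q_A=(\mathbf 1_AM\mathbf 1_A)^\tau,\qquad l_{\tilde y}=\mathbf 1_A\,\tilde l(\tilde y\mid\cdot),\qquad r(\tilde y)=\mu(l_{\tilde y}).$$
By reversibility, the density of $(\theta^\circ,\tilde y)$ given $E$, with respect to $\mu(dx)\,d\tilde y$, is $(Q_Al_{\tilde y})(x)/p$. Compare this law with $\mu(dx)\,r(\tilde y)\,d\tilde y$, a product measure of mass at most one. By Jensen's inequality, its mutual information is at most
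$$\log\Big(p^{-2}\int\frac{\|Q_Al_{\tilde y}\|_\mu^2}{r(\tilde y)}\,d\tilde y\Big).\tag{7}$$

Let $(e_j)$ be an orthonormal basis of the slow spectral subspace, which has at most $k$ elements. Then
$$\|Q_Al_{\tilde y}\|_\mu^2\le\sum_j\langle e_j,l_{\tilde y}\rangle_\mu^2+e^{-2\gamma\tau}\|l_{\tilde y}\|_\mu^2.$$
Cauchy–Schwarz gives $\langle e_j,l_{\tilde y}\rangle_\mu^2\le r(\tilde y)\,\mu(e_j^2l_{\tilde y})$, and $\int\mu(e_j^2l_{\tilde y})\,d\tilde y\le1$. Also $\|l_{\tilde y}\|_\mu^2\le r(\tilde y)\sup l_{\tilde y}$. The integral in (7) is therefore at most $k+e^{-2\gamma\tau}X$.

Multiply (7) by $p$, use $2p\log(1/p)\le2(1-p)$, and average over $y$. The contribution of $E$ is at most $\log(k+e^{-2\gamma\tau}X)+2\zeta'$. Since $\zeta'\le\sqrt{\zeta'}$, the lemma follows. ∎

*Theorem 3.* Put $\rho^2=2N+4\log(1/\zeta)$ and $c_i=y_i/\sqrt{\lambda_i}$. Replace $A_y$ by its intersection with
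$$\Big\{x:\sum_i\lambda_i(f_i(x)-c_i)^2\le\rho^2\Big\}.$$
By the min–max principle, this does not increase the dimension of the slow subspace. Since $\mathbb P(|\epsilon|^2>\rho^2)\le2^{N/2}e^{-\rho^2/4}\le\zeta$, stationarity and a union bound give $\zeta'\le2(\tau+1)\zeta\le4\tau\zeta$.

Let $t=\rho^2/\alpha$. For $x\in A_y$ we have $B|f(x)-c|^2\le Nt$. The inequality $|u+v|^2\le(1+t)|u|^2+(1+1/t)|v|^2$ then gives
$$|\tilde y-\sqrt Bf(x)|^2\ge\frac{|\tilde y-\sqrt Bc|^2}{1+t}-N.$$
Hence $\int\sup_{x\in A_y}\tilde l(\tilde y\mid x)\,d\tilde y\le(e(1+t))^{N/2}=X$.

Finally, apply (3) under the law conditioned on $E^c$, and use $\mathbb E|\epsilon|^4\le3N^2$:
$$\zeta'\,I(\theta;\tilde y\mid y,E^c)\le\frac N{2\alpha}\,\mathbb E\big[|\epsilon|^2\mathbf 1_{E^c}\big]\le\frac{\sqrt3\,N^2}{2\alpha}\sqrt{\zeta'}.$$
Since $N^2/\alpha\ge8$, the last two terms of Lemma 3 sum to at most $3(N^2/\alpha)\sqrt{\tau\zeta}$. ∎

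*Corollary 1.* Take $\zeta=(\alpha\delta\gamma/N)^C$ and $\tau=\lceil(2\gamma)^{-1}\log(2X/(\alpha^2\delta))\rceil=\tilde O(N/\gamma)$. The first term in Theorem 3 is at most $\log k+\alpha^2\delta/2$. For a sufficiently large absolute $C$, the second is at most $\alpha^2\delta/2$. Now apply Theorem 2. Each of the $T$ iterations costs $2\tau+1$ simulations. ∎

*Bound (2).* Apply Lemma 3 with $\tilde y=y_{S'}$, $X=\kappa^n$ and $\zeta'\le\zeta_\tau$. Under any law of $\theta$, the information in $y_{S'}$ is at most $n\log\kappa$. This follows by taking the normalized supremum of its likelihood as the reference density. ∎

### Proof of Theorem 4

Fix the current design $S$, and put $\Delta_i=I(\theta;y_i\mid y_S,\theta^\circ)$ for a fresh outcome $y_i$. The chain rule used in (4) gives $U(S+i)-U(S)\ge\Delta_i$.

Apply the same identity to an optimal design $S^*$ of size $n$. Information is subadditive over conditionally independent outcomes, so
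$$U_n^*\le U(S+S^*)\le U(S)+\bar m+n\max_i\Delta_i.\tag{8}$$

By reversibility, $\nu=Q(\theta^\circ,\cdot)$ is the law of $\theta$ given $(y_S,\theta^\circ)$. Let $\theta_1,\dots,\theta_L$ be the atoms. Put $p=\int l_i(\cdot\mid x)\,\nu(dx)$ and $\hat p=L^{-1}\sum_jl_i(\cdot\mid\theta_j)$. Step 3 computes
$$\hat\Delta_i=\frac1L\sum_j\mathrm{KL}\big(l_i(\cdot\mid\theta_j)\,\|\,p\big)-\mathrm{KL}(\hat p\,\|\,p)\in[0,\log\kappa].$$
The first term has mean $\Delta_i$. For the second,
$$\mathbb E\,\mathrm{KL}(\hat p\,\|\,p)\le\mathbb E\,\chi^2(\hat p\,\|\,p)\le\frac1L\,\mathbb E\int\frac{\nu(l_i(y\mid\cdot)^2)}{\nu(l_i(y\mid\cdot))}\,dy\le\frac\kappa L\le\frac\delta{2n}.$$

By Hoeffding's lemma, the expected largest deviation of the $N$ averages from their means is at most
$$\log\kappa\,\sqrt{\frac{\log(2N)}{2R}}\le\frac{\delta}{4n}.$$
The selected candidate therefore has expected gain at least $\max_i\Delta_i-\delta/n$.

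Let $S_j$ be the design after $j$ additions, and put $D_j=U_n^*-\bar m-\delta-\mathbb E\,U(S_j)$. By (8), $D_{j+1}\le(1-1/n)D_j$. If $U_n^*-\bar m-\delta\ge0$, this yields $D_n\le(U_n^*-\bar m-\delta)/e$, which is the claim. Otherwise the claim is trivial. ∎

### Proof of Theorem 5

Write $q\le\sqrt a/10$ for the number of queries. In both parts the prior is uniform on a finite set, and $f_1(\theta)=K\cdot\mathrm{label}(\theta)$ for an integer label.

Rounding $y_1/(K\sqrt{\lambda_1})$ shows that $H(\mathrm{label}\mid y)$ is at most the entropy of $\epsilon_1/(K\sqrt{\lambda_1})$ rounded to the nearest integer. We choose $K$ so large that $H(\mathrm{label}\mid y)\le\delta$ whenever $\lambda_1\ge\min\{1,\alpha B/N\}$. In each part we bound the average performance over a random instance, which implies the stated worst-case claim.

**Part 1.** Partition $ak$ points uniformly at random into classes of size $k$, labelled $1,\dots,a$. Let $\ell=\lceil5\log k\rceil$ and $B=\ell+1$. Besides candidate 1, there are $B$ groups of $\ell$ candidates, and one group is chosen uniformly to be special.

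In the special group, $f$ assigns an independent uniform vector in $\{\pm1\}^\ell$ to each *point*. In every other group, it assigns such a vector to each *class*. Let $Q$ be the identity. Then $U^*\le\log(ak)$, and $m(\lambda)\le H(\theta\mid y)\le\log k+\delta$ on $\mathcal D_\alpha$.

Consider the design that gives unit precision to candidate 1 and to each special candidate, and let $l$ be its likelihood. With sums running over the class of $\theta$, and expectations including the instance,
$$\mathbb E\,H(\theta\mid\mathrm{label},y)=\mathbb E\log\sum_x\frac{l(y\mid x)}{l(y\mid\theta)}\le2\log\mathbb E\sum_x\sqrt{\frac{l(y\mid x)}{l(y\mid\theta)}}.$$
Each term with $x\ne\theta$ has mean $\big((1+e^{-1/2})/2\big)^\ell\le1/k$. The right side is therefore at most $2\log2$, and
$$\mathbb E\,U^*\ge\log(ak)-\delta-2\log2\ge\log(ak)-1.5.$$

Given the label, only the special group is informative. By (3), every design satisfies
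$$U(\lambda)\le\log a+\min\Big\{\log k,\ \tfrac12\sum_{i\text{ special}}\lambda_i\Big\}.$$
The $j$th new query falls in a previously seen class with probability at most $(j-1)/a$. Until this happens, all observed sign vectors are independent and uniform, whichever group is special.

The algorithm's output therefore agrees, except with probability $q^2/(2a)\le0.01$, with a design that is independent of the special group. Such a design gives that group expected total precision at most $1$. Hence
$$\mathbb E\,U(\hat\lambda)\le\log a+\tfrac12+0.01\log k.$$
Subtracting this from the bound on $\mathbb E\,U^*$ proves part 1.

**Part 2.** Take $B=1$, $f_2=0$ and $b\in\{a,a^2\}$. Partition $a^3$ points uniformly at random into $b$ equal classes. Give the classes distinct, uniformly random labels from $\{1,\dots,a^3\}$. Let $Q$ resample uniformly within the current class. This kernel is reversible because the posterior is constant on classes.

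On $\mathcal D_\alpha$ we have $m(\lambda)\le H(\mathrm{label}\mid y)\le\delta$ and $\log b-\delta\le U(\lambda)\le\log b$.

Reveal the label of every point that the algorithm names or receives. There are at most $2q$ such points. Define an ideal oracle as follows. It gives every newly named point a uniform unused label. It answers a call to $Q$ with a uniform unseen point carrying the label of the input. This oracle does not depend on $b$.

The real oracle can be coupled to agree with the ideal one unless a newly named point lies in a class already seen, or $Q$ returns a point already seen. At each query these events have probability at most $q/a$ and $2q/a$, respectively. The transcripts for the two values of $b$ are therefore within total variation distance $6q^2/a\le0.06$.

An estimate of $U(\lambda)$ within $\frac13\log a$ determines $b$. It cannot succeed with probability $\frac23$ in both cases.

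For sampling, give the algorithm the true label in addition to $y$. The kernel never changes class. Until the target class is found, each newly named point, including the output, lies in it with probability at most $(a^3/b)/(a^3-2q)\le2/a$. The output thus has the true label with probability at most $2(q+1)/a\le0.04$.

By Jensen's inequality, an exact posterior draw has the true label with probability at least $e^{-H(\mathrm{label}\mid y)}\ge0.9$. The expected total variation distance therefore exceeds $\frac12$. ∎
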